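# Optimal Privacy Loss under Data-Dependent Utility Constraints: A Noise-and-Shrink Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang et al. ask for a differentially private release that lands, with probability at least $\rho$, in a preferred region determined by the true answer. Their main theorem concerns the privacy loss distribution (PLD) of one such mechanism, privacy boosting. We determine the best PLD over *all* mechanisms, for Euclidean preferred regions in high dimension. Suppose answers $x\in\mathbb R^d$ have sensitivity $\Delta$ and tolerate error $r(\|x\|)$. At magnitude $R$, the optimal PLD is an explicit tilted beta law with parameter $d\Delta\sqrt{(r(R)^{-2}-R^{-2})_+}$, mixed with an atom at zero. Our upper and lower bounds are non-asymptotic and hold for every $\epsilon\ge0$. They match as $d$ grows and $\Delta/r$ vanishes, and one mechanism attains them at all magnitudes. For relative error $r(R)=\theta R+\tau$, the worst-case parameter is $(1-\theta^{2/3})^{3/2}d\Delta/\tau$, whereas boosting any additive noise requires $(1-o(1))d\Delta/\tau$. We derive the optimal pure, approximate and Rényi guarantees, and matching bounds under composition.

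## 1. Introduction

The error that an analyst can accept usually depends on the answer. A service that aggregates thousands of usage statistics may need the released vector to be within 5% of the true one, plus a fixed allowance for small totals. Jiang et al. [1] express such requirements as

$$\Pr[\mathcal M(x)\in\mathcal S(x)]\ge\rho\quad\text{for every true answer }x,\tag{1}$$

and seek a mechanism that meets (1) with little loss of differential privacy (DP). Their example of a data-dependent region is $\mathcal S(x)=\{y:\|y-x\|\le\theta\|x\|+\tau\}$.

Their privacy-boosting mechanism (PB-DP) starts from an additive kernel, multiplies its density by $1-q$ outside $\mathcal S(x)$, and renormalizes. Theorem 1 of [1] gives a formula for the resulting PLD at each neighboring pair, written for scalar answers. It leaves open how small that PLD could be.

In this paper we answer that question for high-dimensional answers and the regions

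$$\mathcal S(x)=\{y\in\mathbb R^d:\|y-x\|_2\le r(\|x\|_2)\}.\tag{2}$$

A successful release reveals the direction of $x$ to within the angle $\arcsin(r(R)/R)$, where $R=\|x\|_2$. We show that this angle determines the entire privacy cost. The mechanism that attains this cost adds more noise than the region allows, then shrinks the result back into the region.

We make three contributions.

1. We lower bound the whole privacy profile of every mechanism satisfying (1), at every magnitude $R$. The bound has no additive error, so it applies to arbitrarily small $\delta$.
2. We give one mechanism that asymptotically matches this bound at every magnitude. It is also asymptotically optimal for pure DP, approximate DP and Rényi DP (RDP).
3. For relative error, we show that it improves the privacy parameter of PB-DP by at least the asymptotic factor $(1-\theta^{2/3})^{3/2}$, whatever kernel and boosting rate are used.

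### 1.1 Related works

PB-DP extends budget recycling [2], which handles absolute error. Neither work gives a lower bound over mechanisms. Awan and Ramasethu [3] bound the mass that scalar additive noise can put on an interval. Our bounds concern vector answers, data-dependent regions and non-additive mechanisms.

The closest optimality result is due to Wei, Bienstock and Polychroniadou [4], following Dong, Su and Zhang [5]. For fixed $\epsilon$ and fixed small $\delta$, they show that Gaussian noise is asymptotically optimal among additive mechanisms with the same mean squared error. Their bound has an additive $o(1)$ error, and they leave finite-dimensional rates open. Under constraint (1), we give explicit rates for all mechanisms and all $\epsilon$. We also find that additive noise is not optimal for relative error.

Our noise is the $\ell_2$ case of the $K$-norm mechanism of Hardt and Talwar [6]. Joseph, Kulesza and Yu [7] give an algorithm that bounds its privacy profile. Their monotonicity of spherical cap fractions is the Euclidean case of a step in our Lemma 5. The test in that lemma is related to the test of [4] and to tracing attacks [8]. What we add is a likelihood-ratio comparison on the sphere, and a cutoff that controls failed releases without additive loss.

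Our post-processing is James–Stein shrinkage [9]. Balle and Wang [10] used it to denoise the Gaussian mechanism, and Kim, Park and Jung [11] developed empirical Bayes versions. The error $R\sigma/\sqrt{R^2+\sigma^2}$ after shrinking noise of length $\sigma$ is classical, as is the use of spheres as hard priors. Setting the noise scale from a preliminary private estimate appears in iReduct [12]. Adding noise to a transformed magnitude appears in [13].

## 2. Preliminaries of Differential Privacy

All norms are Euclidean. As in PB-DP, a mechanism sees the data through the true answer. It is a Markov kernel assigning an output law $P_x$ on $\mathbb R^d$ to each $x\in\mathbb R^d$. Answers $x,x'$ are *neighbors* if $\|x-x'\|\le\Delta$. A mechanism is *admissible* if it satisfies (1) for the regions (2).

**Definition 1 (Privacy profile).** Let $H_\epsilon(P\|P')=\sup_E\{P(E)-e^\epsilon P'(E)\}$. The profile of $\mathcal M$ at magnitude $R$ and its worst-case profile are

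$$\delta_{\mathcal M,R}(\epsilon)=\sup_{\|x\|=R,\ \|x-x'\|\le\Delta}H_\epsilon(P_x\|P_{x'}),\qquad \delta_{\mathcal M}(\epsilon)=\sup_{R\ge0}\delta_{\mathcal M,R}(\epsilon).$$

Thus $\mathcal M$ is $(\epsilon,\delta)$-DP exactly when $\delta_{\mathcal M}(\epsilon)\le\delta$.

**Definition 2 (PLD).** The PLD of $(P,P')$ is the law of $\Gamma=\log\frac{dP}{dP'}(Y)$ with $Y\sim P$. Its profile is $H_\epsilon(P\|P')=\mathbb E(1-e^{\epsilon-\Gamma})_+$. Its Rényi divergence of order $\alpha>1$ is $\frac1{\alpha-1}\log\mathbb Ee^{(\alpha-1)\Gamma}$. The RDP parameter of a mechanism is the supremum of this divergence over neighbors.

Call $\Gamma$ *symmetric* if its law is the PLD of the pair $(\operatorname{law}\Gamma,\operatorname{law}(-\Gamma))$. This holds when $\Gamma$ has density proportional to $e^{\gamma/2}g(\gamma)$ with $g$ even. We then call $g$ its *shape*. A symmetric $\Gamma$ *dominates* $(P,P')$ if its profile is at least $H_\epsilon(P\|P')$ and $H_\epsilon(P'\|P)$ for all $\epsilon\ge0$. We use three standard facts.

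- **(F1)** If $\Gamma$ dominates $(P,P')$, then $(P,P')$ is a post-processing of $(\operatorname{law}\Gamma,\operatorname{law}(-\Gamma))$. If both inequalities are reversed, the post-processing goes the other way. This is Blackwell's theorem; see [14], [15].
- **(F2)** If step $t$ of an adaptive composition is dominated by $\Gamma_t$ for every history, then the composition is dominated by the sum of independent copies of the $\Gamma_t$ [14], [15].
- **(F3)** A pair with likelihood ratio in $[e^{-\epsilon_0},e^{\epsilon_0}]$ is dominated by the randomized-response loss $B_{\epsilon_0}$. This loss equals $\pm\epsilon_0$ with probabilities proportional to $e^{\pm\epsilon_0/2}$ [16].

Both of our bounds belong to the following family.

**Definition 3 (Tilted beta loss).** For $m,\lambda>0$, let $\Gamma_{m,\lambda}$ have density proportional to

$$e^{\gamma/2}\,(1-\gamma^2/\lambda^2)_+^m,$$

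and let $\delta_{m,\lambda}$ be its profile. For $d\ge5$ and $m=(d-4)/2$, write $\Gamma_\lambda$ and $\delta_\lambda$. Set $\Gamma_0=0$.

The profile $\delta_\lambda(\epsilon)$ vanishes exactly when $\epsilon\ge\lambda$. It is continuous in $\lambda$, and nondecreasing in $\lambda$ by Lemma 1.

## 3. Noise-and-Shrink Framework

Let $r:[0,\infty)\to(0,\infty)$ be 1-Lipschitz, with $\tau=\inf r>0$. Define

$$c(R)=\sqrt{\big(1-r(R)^2/R^2\big)_+},\qquad c_*=\tau\sup_R\frac{c(R)}{r(R)}\le1,$$

with $c(0)=0$. Fix a slack $0<b<\min\{\rho,1-\rho\}$, and put

$$L=\log(5/b),\qquad \eta=(L/d)^{1/2},\qquad \zeta=(L^2/d)^{1/3}.$$

### 3.1 Noise-and-Shrink DP Mechanism

The mechanism estimates $\|x\|$ to within a small fraction of the tolerance, and uses the estimate to choose its noise level. Let $u(R)=\int_0^R dt/r(t)$, an increasing bijection of $[0,\infty)$.

**Algorithm 1** ($\mathcal M_{ns}$). On input $x$:

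1. With probability $1-\rho-b$, return $0$.
2. Add Laplace noise of scale $\zeta/L$ to $u(\|x\|)$, obtaining $\hat u$. Set $\hat R=u^{-1}(\hat u_+)$ and $\sigma=r(\hat R)\big/\sqrt{c(\hat R)^2+11\zeta}$.
3. Draw $N$ with density proportional to $e^{-d\|N\|/\sigma}$, and set $V=x+N$.
4. Return $(1-\sigma^2/\|V\|^2)_+V$.

Step 1 spends the failure probability that (1) permits. If it is omitted, the upper bounds below hold with $\rho+b$ replaced by $1$. The algorithm does not depend on $\epsilon$, $\alpha$ or $\Delta$.

### 3.2 Privacy Analysis

**Theorem 1.** *Let $d\ge5$. The following hold for all $R\ge0$ and all $\epsilon\ge0$.*

*(a) Every admissible mechanism satisfies*

$$\delta_{\mathcal M,R}(\epsilon)\ge(\rho-b)\,\delta_{\lambda_-(R)}(\epsilon),\qquad \lambda_-(R)=\frac{d\Delta}{r(R)}\Big(c(R)-3\eta-\frac{4\Delta}{r(R)}\Big)_+.$$

*In particular, $\delta_{\mathcal M}(\epsilon)\ge(\rho-b)\delta_{\Lambda_-}(\epsilon)$, where $\Lambda_-=\frac{d\Delta}\tau(c_*-3\eta-4\Delta/\tau)_+$.*

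*(b) If $\zeta\le1/16$ and $\Delta\le\tau/2$, then $\mathcal M_{ns}$ is admissible and*

$$\delta_{\mathcal M_{ns},R}(\epsilon)\le(\rho+b)\,\delta_{\lambda_+(R)}(\epsilon)+b,\qquad \lambda_+(R)=\frac{d\Delta}{r(R)}\sqrt{c(R)^2+80\zeta}.$$

*Its worst-case profile has no additive term: $\delta_{\mathcal M_{ns}}(\epsilon)\le(\rho+b)\delta_{\Lambda_+}(\epsilon)$, where $\Lambda_+=\frac{d\Delta}\tau\sqrt{c_*^2+80\zeta}$.*

*(c) If $\eta\le1/20$, replacing Step 2 by the fixed scale $\sigma=\tau/\sqrt{c_*^2+16\eta}$ gives an admissible mechanism. It satisfies the worst-case bound in (b) with $16\eta$ in place of $80\zeta$.*

The slack can be very small. For example, $b=e^{-d^{1/4}}$ still gives $\eta,\zeta\to0$. So, to leading order, the optimal privacy loss at magnitude $R$ is $0$ with probability $1-\rho$. Otherwise it is $\Gamma_{\lambda(R)}$, where

$$\lambda(R)=d\Delta\sqrt{\big(r(R)^{-2}-R^{-2}\big)_+}.$$

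Appendix B proves parts (b) and (c), and Appendix C proves part (a).

### 3.3 Privacy Accounting for Sequential Composition

Let $\Gamma^\pm$ equal $\Gamma_{\Lambda_\pm}$ with probability $\rho\pm b$, and $0$ otherwise. Let $\Sigma_T^\pm$ be the sum of $T$ independent copies of $\Gamma^\pm$.

**Proposition 1.** *Let $T\ge1$. Under the conditions of Theorem 1(b), every adaptive composition of $T$ runs of $\mathcal M_{ns}$ has profile and RDP parameters at most those of $\Sigma_T^+$.*

*Conversely, apply any admissible mechanism independently to $T$ answers, each of which may change by up to $\Delta$. The profile and RDP parameters of the joint release are at least those of $\Sigma_T^-$.*

## 4. Case Study: Relative and Absolute Error

### 4.1 Relative error

Let $r(R)=\theta R+\tau$ with $0<\theta<1$. Where $r(R)<R$, write $r(R)/R=\sin\beta\in(\theta,1)$. Then

$$\frac{\tau c(R)}{r(R)}=\cos\beta-\theta\cot\beta.$$

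The derivative in $\beta$ is $(\theta-\sin^3\beta)/\sin^2\beta$, so the maximum occurs at $\sin^3\beta=\theta$. Therefore

$$c_*=(1-\theta^{2/3})^{3/2},$$

and the hardest answers have magnitude $\tau/(\theta^{1/3}-\theta)$.

**Proposition 2.** *Fix $\theta,\rho\in(0,1)$, let $d\to\infty$ and $\Delta/\tau\to0$, and put $\lambda_*=(1-\theta^{2/3})^{3/2}d\Delta/\tau$. Among admissible mechanisms:*

1. *The optimal pure-DP parameter is $(1+o(1))\lambda_*$.*
2. *If $\lambda_*/\sqrt d\to\mu\in(0,\infty)$, then the optimal $\delta$ at each fixed $\epsilon\ge0$ tends to*
$$\rho\big[\Phi(\mu/2-\epsilon/\mu)-e^\epsilon\Phi(-\mu/2-\epsilon/\mu)\big],$$
*where $\Phi$ is the standard normal distribution function.*
3. *In the same limit, the optimal RDP parameter of each fixed order $\alpha>1$ tends to*
$$\tfrac1{\alpha-1}\log\big(1-\rho+\rho\, e^{\alpha(\alpha-1)\mu^2/2}\big).$$

*Algorithm 1 with $b=1/d$ attains all of these.*

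### 4.2 Comparison with privacy boosting

For the regions (2), the law of the PB-DP error $\mathcal M(x)-x$ depends on $x$ only through $\|x\|$. This is true for every additive kernel and every boosting rate, and it already prevents optimality.

**Proposition 3.** *Let $d\ge5$ and $r(R)=\theta R+\tau$. Suppose $\mathcal M$ is admissible and the law of $\mathcal M(x)-x$ depends only on $\|x\|$. Then the worst-case lower bounds of Theorem 1(a) and Proposition 1 hold with $\Lambda_-$ replaced by*

$$\frac{d\Delta}{\tau}\big(1-3\eta-3\Delta/\tau\big)_+.$$

In high dimension, then, the relative allowance $\theta\|x\|$ does not help the worst-case privacy of PB-DP. Algorithm 1 multiplies the parameter $d\Delta/\tau$ by the following factors.

| $\theta$ | 0.01 | 0.05 | 0.1 | 0.25 | 0.5 |
|---|---|---|---|---|---|
| $(1-\theta^{2/3})^{3/2}$ | 0.93 | 0.80 | 0.69 | 0.47 | 0.23 |

The factor tends to zero as $\theta\to1$.

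**Remark 1.** Proposition 3 concerns the true privacy loss of PB-DP. We do not use the formula in [1, Theorem 1], which cannot be exact as stated. Take a scalar Gaussian kernel, absolute error, $x'=x+\Delta$ and $0<q<1$. In the notation of [1], $\mathcal L_1=0$ and $0<W_1\le W_2$, so the formula gives

$$\mathbb Ee^{-\Gamma}=1-qW_1+\tfrac q{1-q}W_2>1.$$

Every PLD has $\mathbb Ee^{-\Gamma}\le1$. For a kernel density $f$, in any dimension, the true loss is

$$\log\frac{f(Y-x)}{f(Y-x')}+\mathcal L_1+\mathcal L_2\big(\mathbf 1[Y\in\mathcal S(x)]-\mathbf 1[Y\in\mathcal S(x')]\big),$$

with $Y$ drawn from the boosted law. The first and last terms are dependent, whereas the formula convolves their laws.

### 4.3 Absolute error

For $r\equiv\tau$ we have $c_*=1$, so the optimal worst-case parameter is $d\Delta/\tau$ to leading order. This case also shows that the magnitude-wise bound in Theorem 1(b) needs an additive term.

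**Remark 2.** Fix $b$, and let $d\to\infty$ and $\Delta/\tau\to0$. Suppose an admissible mechanism had $\delta_{\mathcal M,R}(\lambda_+(R))=0$ for all $R$. Take $\|x\|=5\tau/4$ and walk from $x$ to $0$ in steps of length $\Delta$, the last possibly shorter. Since $c=0$ on $[0,\tau]$ and $c\le3/5$ on $[\tau,5\tau/4]$, we get

$$\rho\le P_x(\mathcal S(x))\le e^{(0.15+o(1))d}P_0(\mathcal S(x)).$$

If $y\in\mathcal S(x)$, the angle between $x$ and $y$ has cosine at least $3/5$. By the cap bound (4) in Appendix B, the average of $P_0(\mathcal S(x))$ over the sphere is at most $e^{-0.18d}$. This is a contradiction.

## 5. Discussions

Our bounds match only in high dimension, and we make no optimality claim for scalar answers or small $d$. The constants are not optimized. Part (c) converges faster than part (b) and is preferable when only worst-case privacy matters.

The condition $\Delta/\tau\to0$ excludes no useful privacy level. Reducing $\Delta$ only weakens the privacy requirement. So for fixed $\theta$, Proposition 2 shows that any fixed $\epsilon$ and $\delta<\rho$ already force $\Delta/\tau=O(d^{-1/2})$.

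The lower bound at magnitude $R$ uses only answers on one sphere, and only the direction of the output. It therefore also applies to bounded answer domains containing that sphere, and to constraints on cosine similarity.

## 6. Conclusions

We identified the asymptotically optimal PLD for high-dimensional releases whose tolerance depends on the magnitude of the answer. A private scale estimate, $\ell_2$ noise and shrinkage attain it. For relative error, boosting an additive kernel does not. The sharp tradeoffs for small dimension and for other norms are not settled here.

## Appendix A. Comparing tilted beta losses

We repeatedly use one elementary fact. Reweighting a density by a nondecreasing function cannot decrease the mean of a nondecreasing function, and a nonincreasing weight cannot increase it.

**Lemma 1.** *(i) Suppose two symmetric losses have shapes $g_1=wg_2$ and $g_2$, with $w$ nonincreasing on $[0,\infty)$. Then the first profile is at most the second for all $\epsilon\ge0$.*

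*(ii) If $\lambda_1\le\lambda_2$ and $\lambda_1^2/m_1\le\lambda_2^2/m_2$, then $\delta_{m_1,\lambda_1}\le\delta_{m_2,\lambda_2}$.*

*Proof.* (i) The density of $|\Gamma_i|$ is proportional to $\cosh(t/2)g_i(t)$. Given $|\Gamma_i|=t$, the mean of $(1-e^{\epsilon-\Gamma_i})_+$ is $(e^t-e^\epsilon)_+/(1+e^t)$, which is nondecreasing in $t$. Apply the reweighting fact.

(ii) The logarithmic derivative of the $i$th shape is $-2m_it/(\lambda_i^2-t^2)$. By (i), it suffices that $(\lambda_1^2-t^2)/m_1\le(\lambda_2^2-t^2)/m_2$ on $[0,\lambda_1]$. This inequality is affine in $t^2$ and holds at both endpoints. ∎

The next lemma absorbs the cost of the scale estimate.

**Lemma 2.** *Let $a=\epsilon_0/\lambda$, and suppose $\kappa=1-\max\{4a,5ma^2\}>0$. Then the independent sum $\Gamma_{m,\lambda}+B_{\epsilon_0}$ has profile at most $\delta_{m,\lambda/\kappa}$.*

*Proof.* In the variable $t=\gamma/\lambda$, the sum has shape

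$$g(t)=(1-(t-a)^2)_+^m+(1-(t+a)^2)_+^m.$$

Let $\psi(t)=2mt/(1-t^2)$. The target shape $(1-\kappa^2t^2)_+^m$ has logarithmic derivative $-\kappa\psi(\kappa t)$. Its support contains that of $g$, because $\kappa(1+a)\le1$. By Lemma 1(i), it suffices to show $-g'(t)/g(t)\ge\psi(\kappa t)$ for almost all $t\in(0,1+a)$.

Suppose $t\ge1/4$. Then $-g'/g$ is a weighted average of $\psi(t-a)$ and $\psi(t+a)$, with the second term absent when $t+a\ge1$. It is therefore at least $\psi(t-a)$. Since $t-a\ge(1-4a)t\ge\kappa t$, the claim follows.

Suppose $t<1/4$. Then $t+a<1/2$, and $\psi'\le5m$ on $[-1/2,1/2]$. Put $\bar\psi(v)=\frac12[\psi(t+v)+\psi(t-v)]$. This is nondecreasing on $[0,a]$, because $\psi$ has a power series with nonnegative coefficients. The logarithm of the ratio of the two terms of $g$ is $2I$, where $I=\int_0^a\bar\psi\le a\bar\psi(a)$. Hence

$$-\frac{g'(t)}{g(t)}=\bar\psi(a)-\frac{\tanh I}2\big[\psi(t+a)-\psi(t-a)\big]\ge(1-5ma^2)\bar\psi(a)\ge\kappa\psi(t)\ge\psi(\kappa t).\qquad∎$$

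## Appendix B. Proof of Theorem 1(b) and (c)

**Lemma 3.** *For fixed $\sigma$, the laws of $V$ at any two neighbors are dominated by $\Gamma_{d\Delta/\sigma}$.*

*Proof.* Let $s=\|x-x'\|\in(0,\Delta]$, $z=\|V-x\|$, $z'=\|V-x'\|$, $D=z'-z$ and $v=z+z'$. The privacy loss is $dD/\sigma$.

On input $x$, the distance $z$ has density proportional to $z^{d-1}e^{-dz/\sigma}$. The cosine $W=(z^2+s^2-z'^2)/(2zs)$ is independent of $z$, with density proportional to $(1-W^2)^{(d-3)/2}$. We have

$$1-W^2=\frac{(v^2-s^2)(s^2-D^2)}{4z^2s^2},\qquad\Big|\frac{\partial W}{\partial z'}\Big|=\frac{z'}{zs}.$$

So on $|D|<s<v$, the density of $(v,D)$ is proportional to

$$(v^2-D^2)\,e^{-d(v-D)/(2\sigma)}\big[(v^2-s^2)(s^2-D^2)\big]^{(d-3)/2}.\tag{3}$$

Integrating out $v$ leaves

$$e^{dD/(2\sigma)}(s^2-D^2)^{(d-3)/2}(C_1-C_0D^2)$$

with $C_0>0$. The last factor decreases in $|D|$. By Lemma 1, the profile is at most $\delta_{(d-3)/2,\,ds/\sigma}\le\delta_{d\Delta/\sigma}$. The same calculation applies with $x$ and $x'$ exchanged. ∎

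**Lemma 4.** *Let $\eta\le1/20$ and $R=\|x\|$, and write $r=r(R)$ and $c=c(R)$. If $r^2/\sigma^2\ge c^2+16\eta$, then Steps 3 and 4 return a point of $\mathcal S(x)$ with probability at least $1-4e^{-L}$.*

*Proof.* Rescale so that $\sigma=1$. Then $\|N\|$ is distributed as the mean of $d$ standard exponentials. Chernoff's bound gives $\Pr[|\|N\|-1|>t]\le2e^{-dt^2/4}$ for $0\le t\le1$. A coordinate $W$ of a uniform unit vector in $\mathbb R^d$ satisfies [17, Lemma 2.2]

$$\Pr[W\ge t]\le e^{-dt^2/2}\qquad(t\ge0).\tag{4}$$

So with probability at least $1-4e^{-L}$, both $|\|N\|-1|\le2\eta$ and $|\langle x,N\rangle|\le\sqrt2\,\eta R\|N\|$. Work on this event. Then

$$\big|\|N\|^2-1\big|\le4.2\eta,\qquad 2|\langle x,N\rangle|\le1.6\eta(1+R^2).$$

Thus $v=\max\{1,\|V\|^2\}$ lies between $(1-6\eta)(1+R^2)$ and $(1+6\eta)(1+R^2)$.

The output is $Y=(1-1/v)V$, and

$$\|Y-x\|^2=(\|N\|^2-1)(1-1/v)+R^2/v.$$

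This is immediate when $v=1$. Otherwise, expand $\|N-V/v\|^2$ using $2\langle N,V\rangle=v+\|N\|^2-R^2$. With $w=R^2/(1+R^2)$, we obtain

$$\|Y-x\|^2\le4.2\eta(w+6\eta)+\frac w{1-6\eta}\le(1+13\eta)w+26\eta^2.$$

The hypothesis gives $r^2\ge16\eta$. It also gives $w\le r^2/(1+16\eta)$, since for $R>0$ we have $r^2/w=r^2+r^2/R^2\ge1+16\eta$. Therefore

$$\frac{\|Y-x\|^2}{r^2}\le1-\frac{3\eta}{1+16\eta}+\frac{26\eta}{16}\le1.\qquad∎$$

**Proof of (c).** The fixed scale satisfies the hypothesis of Lemma 4 at every $R$. The success probability is therefore at least $(\rho+b)(1-b)\ge\rho$.

Lemma 3 bounds the profile of Step 3, and Step 4 is post-processing. Step 1 multiplies the bound by $p=\rho+b$, because for $\epsilon\ge0$ and any law $P''$,

$$H_\epsilon\big(pP+(1-p)P''\,\big\|\,pP'+(1-p)P''\big)\le pH_\epsilon(P\|P').\tag{5}$$

This proves (c). ∎

**Proof of (b).** Fix $x$, and write $R=\|x\|$, $r=r(R)$ and $c=c(R)$.

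*The scale.* As a function of $u$, $\log r$ is 1-Lipschitz. Wherever $r<R$, we have $|d(r/R)/du|=r\,|r'/R-r/R^2|\le2$ almost everywhere. Hence $c^2$ is 4-Lipschitz in $u$.

Call $\hat u$ *good* if $|\hat u-u(R)|\le\zeta$. On input $x$ this has probability $1-e^{-L}$. For good $\hat u$, using $\zeta\le1/16$,

$$c^2+4\zeta\le e^{-2\zeta}(c^2+7\zeta)\le\frac{r^2}{\sigma^2}\le e^{2\zeta}(c^2+15\zeta)\le c^2+20\zeta.\tag{6}$$

*Utility.* We have $\eta\le\zeta^{3/2}\le\zeta/4$. By (6), Lemma 4 applies for every good $\hat u$. Steps 2–4 thus fail with probability at most $5e^{-L}=b$, and the mechanism is admissible.

*Privacy at magnitude $R$.* Fix a neighbor $x'$, and consider releasing both $\hat u$ and $V$. We have $|u(\|x'\|)-u(R)|\le\Delta/(r-\Delta)\le2\Delta/r$. So the loss of $\hat u$ is bounded in absolute value by

$$\epsilon_0=\frac{2L\Delta}{\zeta r}.$$

Put $\omega=c^2+20\zeta$ and $\lambda=d\Delta\sqrt\omega/r$. For good $\hat u$, Lemma 3 and (6) show that $\Gamma_\lambda$ dominates the conditional laws of $V$.

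For the analysis, replace $V$ by a constant on both inputs whenever $\hat u$ is not good. The original $H_\epsilon$ exceeds the modified one by at most $e^{-L}\le b$. By (F2) and (F3), the modified pair is dominated by $\Gamma_\lambda+B_{\epsilon_0}$.

Apply Lemma 2 with $m=(d-4)/2$. Here $a^2=4\zeta/(d\omega)$, so $5ma^2\le10\zeta/\omega$. Also

$$4a=\frac{8\zeta}{\omega}\sqrt{\frac\omega{d\zeta}}\le\frac{10\zeta}\omega,$$

since $\omega\le9/4$ and $d\zeta=L^2/\zeta^2\ge256$. Thus $\kappa\ge1-10\zeta/\omega\ge1/2$. Using $(1-t)^{-2}\le1+6t$ on $[0,1/2]$, we get

$$\frac\lambda\kappa\le\frac{d\Delta}r\sqrt{\omega+60\zeta}=\lambda_+(R).$$

Post-processing and (5) give the stated bound.

*Worst-case privacy.* Every value of $\hat u$ gives $\tau^2/\sigma^2\le c_*^2+20\zeta$, and the loss of $\hat u$ is at most $2L\Delta/(\zeta\tau)$. Repeat the preceding argument with $(\tau,c_*)$ in place of $(r,c)$. No value of $\hat u$ has to be excluded, so there is no additive term. ∎

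## Appendix C. Proof of Theorem 1(a)

We construct a test that guesses which of two neighbors produced the output. The difficulty is that failed releases are arbitrary and may mislead the test. The following lemma bounds their effect by a small fraction of the advantage gained on successful releases.

Work on a $k$-dimensional sphere of radius $R$ with geodesic distance, or on $\mathbb R^k$, which we treat as $R=\infty$. Assume $k\ge4$ and set $m=(k-3)/2$. Define

$$\operatorname{sn}z=R\sin(z/R),\qquad \operatorname{ct}z=\frac{\operatorname{sn}'z}{\operatorname{sn}z},$$

with $\operatorname{sn}z=z$ in the flat case. Let $s$ be the geodesic length of a chord of length $\Delta$, so that $2\operatorname{sn}(s/2)=\Delta$.

Start at distance $z$ from a fixed point, and take a step of length $s$ in a uniformly random direction. Let $z'$ be the new distance, and write $\mathbb E_z$ for expectation over the step.

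**Lemma 5.** *Let $z_0\ge s$, $\ell>0$ and $z_1=z_0+\ell+2s\le\pi R/2$. Suppose that*

$$\lambda=\Delta\Big[(k-3)\operatorname{ct}z_1-\frac{\log(1/b)}{\ell}\Big]>0.$$

*For every $\epsilon\ge0$, there are a function $\phi$ with values in $[0,1]$ and a number $A\ge\delta_{m,\lambda}(\epsilon)$ such that, for every $z$,*

$$\mathbb E_z\big[\phi(z,z')-e^\epsilon\phi(z',z)\big]\ge A\,\big(\mathbf 1[z\le z_0]-b\big).\tag{7}$$

*Proof.* Put $D=z'-z\in[-s,s]$ and $\nu=2\operatorname{sn}(D/2)/\Delta\in[-1,1]$. The map $D\mapsto\nu$ is odd and increasing, and $dD/d\nu\ge\Delta$.

Let $G$ equal $1$ up to $z_0+s/2$ and equal $b$ from $z_0+s/2+\ell$ onward, with $\log G$ linear in between. Define

$$\phi(z,z')=\Big[G\Big(\frac{z+z'}2\Big)-b\Big]\mathbf 1[\lambda\nu>\epsilon],\qquad \chi(\gamma)=\mathbf 1[\gamma>\epsilon]-e^\epsilon\mathbf 1[\gamma<-\epsilon].$$

The function $\chi$ is nondecreasing, and $\mathbb E\chi(\Gamma_{m,\lambda})=\delta_{m,\lambda}(\epsilon)$. The left side of (7) equals

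$$\mathbb E_z\big[(G(z+D/2)-b)\,\chi(\lambda\nu)\big].\tag{8}$$

Set $A(z)=\mathbb E_z\chi(\lambda\nu)$ and $A=A(z_0)$.

*Step 1: $A(z)$ is nonincreasing.* Hold the two endpoints of the step in place, and move the fixed point away from the start along a geodesic. By the triangle inequality, $z'$ grows by no more than $z$ does. So $D$ is nonincreasing in $z$ for each direction of the step.

*Step 2: a likelihood-ratio comparison.* Let $z_0\le z\le z_0+\ell+s$. Let $W$ be the cosine of the angle between the step and the direction toward the fixed point. Its density is proportional to $(1-W^2)^m$. The law of cosines, which on the unit sphere reads $\cos z'=\cos z\cos s+W\sin z\sin s$, gives

$$1-W^2=\frac{4\big[\operatorname{sn}^2(z+\frac D2)-\operatorname{sn}^2\frac s2\big]\big[\operatorname{sn}^2\frac s2-\operatorname{sn}^2\frac D2\big]}{\operatorname{sn}^2z\,\operatorname{sn}^2s},\qquad\Big|\frac{dW}{dD}\Big|=\frac{\operatorname{sn}(z+D)}{\operatorname{sn}z\,\operatorname{sn}s}.$$

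Since $s\le z\le\pi R/2-s$, the variable $\nu$ ranges over all of $[-1,1]$. Its density is proportional to $(1-\nu^2)^mJ(D)$, where

$$J(D)=\frac{\operatorname{sn}(z+D)}{\operatorname{sn}'(D/2)}\Big[\operatorname{sn}^2(z+D/2)-\frac{\Delta^2}4\Big]^m.$$

The first factor is nondecreasing in $D$. This is clear in the flat case. On the unit sphere, its logarithmic derivative is $\cot(z+D)+\frac12\tan(D/2)$. Both terms are nonnegative for $D\ge0$, and $\cot(z+D)\ge\tan|D|$ for $D<0$.

The second factor has logarithmic derivative at least $m\operatorname{ct}(z+D/2)\ge m\operatorname{ct}z_1$. So for both $\tilde G=1$ and $\tilde G=G$, almost everywhere,

$$\frac d{dD}\log\big[\tilde G(z+D/2)J(D)\big]\ge m\operatorname{ct}z_1-\frac{\log(1/b)}{2\ell}=\frac\lambda{2\Delta}.$$

The logarithmic derivative in $\nu$ is therefore at least $\lambda/2$. After reweighting by $\tilde G(z+D/2)$, the density of $\nu$ is that of $\Gamma_{m,\lambda}/\lambda$ times a nondecreasing function. Hence

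$$\mathbb E_z\big[\tilde G(z+D/2)\chi(\lambda\nu)\big]\ge\mathbb E_z\big[\tilde G(z+D/2)\big]\,\delta_{m,\lambda}(\epsilon)\ge0.\tag{9}$$

Taking $\tilde G=1$ and $z=z_0$ shows that $A\ge\delta_{m,\lambda}(\epsilon)$.

*Step 3: three cases.*

- If $z\le z_0$, then $G(z+D/2)=1$. So (8) equals $(1-b)A(z)\ge(1-b)A$.
- If $z_0<z\le z_0+\ell+s$, then (9) shows that (8) is at least $-bA(z)\ge-bA$.
- If $z>z_0+\ell+s$, then $G(z+D/2)=b$. So (8) equals $0\ge-bA$. ∎

**Proof of (a).** Write $r=r(R)$ and $c=c(R)$. We may assume $\lambda_-(R)>0$. Then $r<R$, $\eta<1/3$ and $\Delta<r/4$.

*Parameters.* Apply Lemma 5 on the sphere of radius $R$ in $\mathbb R^d$, with

$$k=d-1,\qquad z_0=R\arcsin(r/R),\qquad \ell=\eta r.$$

We have $s\le2\Delta\le r\le z_0$ and $\operatorname{ct}z_0=c/r$. On $[z_0,\pi R/2]$, the function $\operatorname{ct}$ falls to zero with $|\operatorname{ct}'|=\operatorname{sn}^{-2}\le r^{-2}$. Hence $\pi R/2-z_0\ge cr>\ell+2s$, and

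$$\operatorname{ct}z_1\ge\frac{c-\eta-4\Delta/r}r.$$

Since $\log(1/b)\le L=d\eta^2$ and $4/d=4\eta^2/L\le\eta$,

$$\lambda\ge\frac\Delta r\big[(d-4)(c-\eta-4\Delta/r)-d\eta\big]\ge\lambda_-(R).$$

*The test.* Draw $x$ uniformly from the sphere. Draw $x'$ uniformly from the points of the sphere with $\|x-x'\|=\Delta$. The pair $(x,x')$ is exchangeable.

For an output $y$, let $z$ and $z'$ be the geodesic distances from $Ry/\|y\|$ to $x$ and $x'$. If $y=0$, use any fixed point of the sphere instead. Since $0\le\phi\le1$,

$$H_\epsilon(P_x\|P_{x'})\ge\mathbb E_{Y\sim P_x}\phi(z,z')-e^\epsilon\,\mathbb E_{Y\sim P_{x'}}\phi(z,z').$$

Average over the pair, and exchange $x$ and $x'$ in the second term. The right side becomes $\mathbb E[\phi(z,z')-e^\epsilon\phi(z',z)]$ with $Y\sim P_x$.

Given $(x,Y)$, the step from $x$ to $x'$ has a uniform direction, so (7) applies. Also, $Y\in\mathcal S(x)$ implies $z\le z_0$, so $\Pr[z\le z_0]\ge\rho$. Therefore

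$$\mathbb E_{x,x'}H_\epsilon(P_x\|P_{x'})\ge(\rho-b)\,\delta_{\lambda_-(R)}(\epsilon).\tag{10}$$

This proves the bound at magnitude $R$. The worst-case bound follows because $r\ge\tau$ implies $\sup_R\lambda_-(R)\ge\Lambda_-$. ∎

## Appendix D. Proofs of the propositions

**Proof of Proposition 1.** The loss $\Gamma^\pm$ is symmetric, with profile $(\rho\pm b)\delta_{\Lambda_\pm}$ for $\epsilon\ge0$. The upper bounds follow from Theorem 1(b), (F1), (F2) and data processing.

For the lower bounds, fix $R$ with $\lambda_-(R)>0$. The law of $(x,x')$ in (10) does not depend on $\epsilon$. Let $\bar P$ and $\bar P'$ be the laws of $(x,x',Y)$ with $Y\sim P_x$ and $Y\sim P_{x'}$, respectively. By exchangeability, $H_\epsilon(\bar P\|\bar P')$ and $H_\epsilon(\bar P'\|\bar P)$ both equal the left side of (10).

By (F1), the symmetric pair with profile $(\rho-b)\delta_{\lambda_-(R)}$ is a post-processing of $(\bar P,\bar P')$. The same then holds for their $T$-fold products.

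For $(\bar P^{\otimes T},\bar P'^{\otimes T})$, both $H_\epsilon$ and $\mathbb Ee^{(\alpha-1)\Gamma}$ are averages of the corresponding quantities over $T$-tuples of neighboring pairs. The supremum over tuples is at least the average. Finally, let $\lambda_-(R)$ approach its supremum, and use continuity and monotonicity in $\lambda$. ∎

**Proof of Proposition 2.** With $b=1/d$, both $\Lambda_-$ and $\Lambda_+$ equal $(1+o(1))\lambda_*$. The first claim follows because $\delta_\lambda(\epsilon)=0$ exactly when $\epsilon\ge\lambda$.

Suppose $\lambda/\sqrt d\to\mu$, and let $m=(d-4)/2$. The shape $(1-\gamma^2/\lambda^2)_+^m$ tends to $e^{-\gamma^2/(2\mu^2)}$ and is at most $e^{-m\gamma^2/\lambda^2}$. By dominated convergence, $\Gamma_\lambda$ converges to $\mathcal N(\mu^2/2,\mu^2)$, in total variation and in every exponential moment. The other two claims now follow from Proposition 1 with $T=1$. ∎

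**Proof of Proposition 3.** Assume $1-3\eta-3\Delta/\tau>0$, since otherwise there is nothing to prove. Let $U$ be a uniform unit vector, and take $x=\Delta U/2$ and $x'=-x$. This pair is exchangeable.

For $Y\sim P_x$, the error $N=Y-x$ is independent of $U$, because $\|x\|$ is constant. Put $z=\|Y-x\|=\|N\|$ and $z'=\|Y-x'\|=\|N+\Delta U\|$. Given $N$, these distances follow the flat case of Lemma 5. Moreover, $z\le\tau+\Delta$ with probability at least $\rho$.

Apply the lemma with $k=d$, $z_0=\tau+\Delta$ and $\ell=\eta\tau$, so that $z_1=(1+\eta)\tau+3\Delta$. The argument for (10) gives

$$\mathbb E_{x,x'}H_\epsilon(P_x\|P_{x'})\ge(\rho-b)\,\delta_{(d-3)/2,\,\lambda}(\epsilon).$$

By Lemma 1(ii), $\delta_{(d-3)/2,\lambda}\ge\delta_{\lambda'}$ for $\lambda'=\frac{d-4}{d-3}\lambda$. Using $4/d\le\eta$ as before,

$$\lambda'\ge\frac{d\Delta}\tau\Big[\frac{1-4/d}{1+\eta+3\Delta/\tau}-\eta\Big]\ge\frac{d\Delta}\tau\big(1-3\eta-3\Delta/\tau\big).$$

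This also confirms that $\lambda>0$. We have obtained (10) with the claimed parameter, and the proof of Proposition 1 applies to it unchanged. ∎
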